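# Gain estimation under arbitrary noise: Thompson Sampling and channel capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The search for the peak frequency of an unknown linear system is a bandit problem whose best arm has the complex mean of largest modulus. For independent Gaussian noise, Müller and Rojas proved that Thompson Sampling has regret $(1+o(1))\sum_k \Delta_k\log T/\log(1+\Delta_k^2/\sigma_k^2)$. We remove the Gaussian assumption. When the input sinusoid has a random Gaussian amplitude of unit mean power, Thompson Sampling with the same prior obeys the same upper bound for all i.i.d. noise of finite variance. The bound also holds, under conditional moment assumptions, for biased noise that adapts to past experiments. No policy with constant amplitude and the same feedback can do this. We then find the optimal regret under an unknown i.i.d. noise law with a bounded density and a logarithmic moment: the denominator above is replaced by a Shannon capacity. This lowers the constant whenever the noise on a suboptimal arm is not Gaussian. Finally, if the whole output spectrum is used, unit-norm sinusoids give a strictly lower constant for every noise law of finite variance, including the Gaussian one.

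## 1 INTRODUCTION

A controller designed from a model is certified by bounding the largest gain, or $\mathcal H_\infty$-norm, of the modelling error. This gain has to be measured, and the most useful experiments are sinusoids at the unknown peak frequency. Müller and Rojas [1] treat $K$ candidate frequencies as the arms of a bandit. Their main theorem states that, under independent circular Gaussian noise of unknown variances $\sigma_k^2$, Thompson Sampling (TS) with a flat prior satisfies

$$
\limsup_{T\to\infty}\frac{\mathbb E\{R(T)\}}{\log T}\le \Lambda:=\sum_{k=2}^K\frac{\Delta_k}{\log(1+\Delta_k^2/\sigma_k^2)}. \tag{1}
$$

Here $R(T)$ is the regret and $\Delta_k$ is the gap between the peak gain and the gain at frequency $k$.

Within the Gaussian bandit model, $\Lambda$ is optimal. A real plant, however, has disturbances that may be impulsive, biased, or affected by earlier experiments. In an ordinary bandit, logarithmic regret is impossible over such a wide class of noise.

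Gain estimation offers an additional resource, because the agent chooses the complex amplitude $U$ of the sinusoid. Let $Y$ be the output at that frequency. If $m$ is the true response, the residual $Y-mU$ is independent of $U$, whatever the noise law. If $m$ is wrong, the residual is the output of a channel with input $U$. We show that $m$ can be refuted exactly as fast as this channel carries information. The denominator in (1) is the capacity of the Gaussian channel, which is the worst channel for a given noise power.

**Our contributions:** This paper provides:

1. a proof that TS with Gaussian amplitudes satisfies (1) without Gaussianity, independence, stationarity or zero mean of the noise (Theorem 2);
2. the optimal regret constant $\sum_k\Delta_k/C_k$ under an unknown i.i.d. noise law, where $C_k$ is a capacity, with an upper bound that needs no moments (Theorems 1 and 3);
3. a proof that relaxing the input from unit norm to unit mean power is necessary for item 1 (Corollary 1);
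4. a constant strictly below $\Lambda$ with inputs of exactly unit norm, when all output frequencies are used (Corollary 2).

Section 2 describes the model and its capacities. Section 3 contains the lower bound and the algorithm. Section 4 derives the concentration inequalities used in Section 5 to analyze TS. Section 6 attains the capacity bound, and Section 7 concludes.

### 1.1 Related work

The bandit approach to gain estimation originates in [2]. The analysis in [1] builds on that of Honda and Takemura [4] for scalar Gaussian arms; see also [5]. The sequel [3] obtains the smaller constant $\sum_k\sigma_k^2/\Delta_k$ by spreading the input power over all frequencies. These results concern correctly specified parametric noise.

Policies tuned to a model can be fragile under misspecification [6], and logarithmic regret is in general incompatible with robustness to unknown tails [7]. Symmetric noise permits parameter-free policies with near-optimal regret [8]. Ramdas [9] characterizes, through countable families of tests, the reward classes in which the Burnetas–Katehakis bound [10] is attainable. Section 6 also searches through a countable family of tests. The setting of [9] has no input to design, and its information number is zero for the class of all integrable rewards.

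Random inputs are a known protection against arbitrary noise in system identification [11, 12]. Grünwald, Henzi and Lardy [13] show that mutual information is the optimal growth rate of evidence against independence when the input law is known. The closest analogues of Theorem 2 are in coding theory. Gaussian codebooks retain the Gaussian rate under non-Gaussian noise [14], and empirical correlation gives achievable rates on individual channels [15]. These works do not study regret. To our knowledge, neither the robustness of (1) nor the capacity formula for the optimal regret has appeared before.

## 2 MODEL AND PROBLEM FORMULATION

We use the frequency-domain model of [1] and identify $\mathbb R^2$ with $\mathbb C$. Let $\mu_k=G(\mathrm e^{j\omega_k})$, $k=1,\dots,K$, be the unknown frequency response. In round $t$, the Fourier coefficients of the input, output and noise satisfy

$$
Y_k^t=\mu_kU_k^t+E_k^t .
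$$

As in [1], the best arm is unique and is labelled 1, so $\Delta_k:=|\mu_1|-|\mu_k|>0$ for $k\ge2$. We write $\mathcal{CN}(m,v)$ for the circular Gaussian law with density $(\pi v)^{-1}\mathrm e^{-|y-m|^2/v}$. The symbols $\mathbb D$, $I$ and $h$ denote Kullback–Leibler divergence, mutual information and differential entropy.

We consider five protocols. Each has a set $\mathcal Q$ of admissible laws for one coefficient $U$, and a cost $\nu(Q)$.

| Protocol | Input | Observed frequencies | $\mathcal Q$ | $\nu(Q)$ |
|---|---|---|---|---|
| I | fixed sinusoid | excited one | point mass at 1 | 1 |
| II | unit-norm sinusoid | excited one | laws on the unit circle | 1 |
| III | sinusoid of mean power at most 1 | excited one | laws with $\mathbb E\lvert U\rvert^2\le1$ | 1 |
| IV | unit-norm sinusoid | all | laws on the unit circle together with $0$ | $\mathbb E\lvert U\rvert^2$ |
| V | unit-norm multisine | all | laws on the unit disc | $\mathbb E\lvert U\rvert^2$ |

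In IV and V, the point mass at zero is excluded from $\mathcal Q$.

In I–III, the agent uses past data to select an arm $k(t)$ and a law $Q_t\in\mathcal Q$, and then draws $U^t_{k(t)}\sim Q_t$. Protocol I is the bandit of [1]. Protocol IV uses the same experiments, with a free phase, and keeps the whole recorded output. Protocol V spreads power as in [3].

In I–IV the regret is $R(T)=\sum_{t\le T}\Delta_{k(t)}=\sum_k\Delta_kN_k(T)$, where $N_k(T)$ counts the plays of arm $k$. In V it is $\sum_{t\le T}\sum_k\Delta_k|U_k^t|^2$.

The noise is called *i.i.d.* if the vectors $(E_k^t)_k$ are i.i.d. in $t$ and independent of the agent's randomization. Their marginals $P_k$ are unknown and unrelated to each other. For TS, which runs in protocol III, we allow dependent noise.

**Assumption 1** *Let $\mathcal G_t$ be generated by everything the agent has drawn or observed before drawing the amplitude of round $t$, including $k(t)$. Given $\mathcal G_t$, the noise $E^t:=E^t_{k(t)}$ is independent of that amplitude. Moreover,*

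$$
\mathbb E\{|E^t|^2\mid\mathcal G_t\}\le\sigma^2_{k(t)},\qquad 
\mathbb E\{(|E^t|^2-y)_+\mid\mathcal G_t\}\le\tau(y)\ \text{ on }\{k(t)=1\},
$$

*for constants $\sigma_k^2\in(0,\infty)$ and a bounded function $\tau$ with $\tau(y)\to0$ as $y\to\infty$.*

**Remark 1** *The agent knows neither $\sigma_k^2$ nor $\tau$. All i.i.d. noise with finite second moments satisfies Assumption 1. One may also add any bounded disturbance chosen by an adversary who sees $\mathcal G_t$, provided $\sigma_k^2$ bounds the total conditional power.*

For i.i.d. noise and $k\ge2$, define

$$
C_k:=\sup_{Q\in\mathcal Q}\ \frac1{\nu(Q)}\ \inf_{|m|\ge|\mu_1|}I\big(U;(\mu_k-m)U+E\big), \tag{2}
$$

where $U\sim Q$ and $E\sim P_k$ are independent. This is the capacity formula of a compound channel [16], taken per unit cost [17] in IV and V. We set $1/0=\infty$ and $1/\infty=0$.

The divergence is jointly lower semicontinuous (l.s.c.) under weak convergence [18], and hence so is mutual information. To make the range of $m$ compact, put

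$$
i_k(Q,z):=I\big(U;\,U-z(\mu_kU+E)\big).
$$

At $z=1/m$ this is the information in (2). At $z=0$ it takes the largest possible value, $I(U;U)$. The infimum in (2) therefore equals $\min_{|z|\le1/|\mu_1|}i_k(Q,z)$, the minimum of an l.s.c. function over a compact disc.

**Lemma 1** *(a) For every $P_k$, we have $C_k=0$ in protocol I and $C_k>0$ in II–V.*

*Suppose now that $\sigma_k^2=\mathbb E|E|^2\in(0,\infty)$. Put $x_k=\Delta_k^2/\sigma_k^2$ and $d_k=\mathbb D\{P_k\|\mathcal{CN}(0,\sigma_k^2)\}$.*

*(b) In III, $C_k\ge\log(1+\mathrm e^{d_k}x_k)$, with equality if $d_k=0$.*

*(c) In II, $C_k<\log(1+x_k)$ if $d_k=0$.*

*(d) In V, $C_k\ge x_k$. In IV, $C_k\ge x_k$ if $d_k=0$, and in general*

$$
C_k\ge\psi(x_k)>\log(1+x_k),\qquad \psi(x):=\int_0^1\frac{x\,d\lambda}{1+2\lambda(1-\lambda)x}.
$$

*Proof:* Write $\delta=\mu_k-m$, so that $|\delta|\ge\Delta_k$, and let $X=\delta U+E$.

(a) A constant input carries no information. In II–V, take $Q$ uniform on $\{\pm1\}$. No probability law is invariant under a nonzero shift, so $i_k(Q,\cdot)$ is positive on the disc. Its minimum is then positive too.

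(b) Take $U\sim\mathcal{CN}(0,1)$. If $d_k<\infty$, then $h(E)=\log(\pi\mathrm e\sigma_k^2)-d_k$. The entropy power inequality in $\mathbb R^2$ [19] gives $\mathrm e^{h(X)}\ge\pi\mathrm e|\delta|^2+\mathrm e^{h(E)}$, and the bound follows from $I(U;X)=h(X)-h(E)$.

If $d_k=\infty$, add independent $\mathcal{CN}(0,v)$ noise to $E$. This cannot increase $I(U;X)$, and it makes $d_k$ finite. The new $d_k$ tends to infinity as $v\downarrow0$ by lower semicontinuity, so $C_k=\infty$.

If $d_k=0$, choose $m$ with $|\delta|=\Delta_k$ and let $\Gamma=\mathcal{CN}(0,\sigma_k^2+\Delta_k^2)$. Whenever $\mathbb E|U|^2\le1$,

$$
I(U;X)+\mathbb D\{\mathrm{Law}(X)\|\Gamma\}=\int\mathbb D\{\mathcal{CN}(\delta u,\sigma_k^2)\|\Gamma\}\,Q(du)\le\log(1+x_k). \tag{3}
$$

This proves the equality.

(c) If $X$ had law $\Gamma$, characteristic functions would show that $U$ is Gaussian. The divergence on the left of (3) is thus positive and l.s.c. on the compact set of laws on the circle. It is therefore bounded away from zero.

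(d) Let $\zeta$ be uniform on the unit circle and let $0<\alpha\le1$. Let $Q_p$ give the input $\alpha\zeta$ with probability $p$ and the input $0$ otherwise, so that $\nu(Q_p)=p\alpha^2$. Mutual information is concave in the input law, so $i_k(Q_p,z)/p$ increases as $p\downarrow0$. It is infinite at $z=0$. At $z=1/m$ it is at least $\mathbb D\{\mathrm{Law}(\zeta,\alpha\delta\zeta+E)\|\mathrm{Law}(\zeta)\otimes\mathrm{Law}(X)\}$. Since $\mathrm{Law}(X)\to P_k$, its limit is at least

$$
\mathbb D\{\mathrm{Law}(\zeta,\alpha\delta\zeta+E)\,\|\,\mathrm{Law}(\zeta,E)\}. \tag{4}
$$

If $d_k=0$, this equals $\alpha^2|\delta|^2/\sigma_k^2$.

In general, apply the map $(\zeta,y)\mapsto\mathrm{Re}(\overline{\delta\zeta}\,y)/|\delta|$. It produces two real laws of variance $\sigma_k^2/2$ whose means differ by $v=\alpha|\delta|$. We bound their divergence as in [20]. Let $g_1,g_0$ be their densities with respect to a common measure, and put $g_\lambda=\lambda g_1+(1-\lambda)g_0$. The variance under $g_\lambda$ is $\sigma_k^2/2+\lambda(1-\lambda)v^2$. Taylor's formula and the Cauchy–Schwarz inequality give

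$$
\mathbb D\{g_1\|g_0\}=\int_0^1(1-\lambda)\int\frac{(g_1-g_0)^2}{g_\lambda}\,d\lambda
\ge\int_0^1\frac{(1-\lambda)v^2\,d\lambda}{\sigma_k^2/2+\lambda(1-\lambda)v^2}=\psi(v^2/\sigma_k^2).
$$

By data processing, (4) is at least $\psi(\alpha^2x_k)$.

For increasing l.s.c. functions on a compact set, the limit and the minimum commute. Hence $C_k\ge\psi(\alpha^2x_k)/\alpha^2$, and $C_k\ge x_k$ if $d_k=0$. Take $\alpha=1$ in IV and $\alpha\downarrow0$ in V. Finally, replacing $\lambda(1-\lambda)$ by the larger $\min(\lambda,1-\lambda)$ turns $\psi(x)$ into $\log(1+x)$. ∎

## 3 UNIFORMLY EFFICIENT POLICIES AND THOMPSON SAMPLING

Call a noise law *regular* if it has a bounded density and $\mathbb E\log(1+|E|)<\infty$. Examples are the Gaussian, uniform, Student and Cauchy laws. Let $\mathcal P$ be either the class of all regular laws, or the class of regular laws with zero mean and finite variance.

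**Definition 1** *A policy, which may depend on $T$, is* uniformly efficient on $\mathcal P$ *if $\mathbb E\{R(T)\}=o(T^\alpha)$ for all $\alpha>0$, all $\mu$ with a unique best arm, and all i.i.d. noise with marginals in $\mathcal P$.*

**Theorem 1** *In protocols I–III, every policy that is uniformly efficient on $\mathcal P$ satisfies, at each such instance,*

$$
\liminf_{T\to\infty}\frac{\mathbb E\{R(T)\}}{\log T}\ge\sum_{k=2}^K\frac{\Delta_k}{C_k}.
$$

*Proof:* Fix $k\ge2$, let $n_T=\mathbb E\{N_k(T)\}$, and put $\lambda=\liminf n_T/\log T$. We show that $\lambda\ge1/C_k$, and may assume that $\lambda$ and $C_k$ are finite. Define the average input law

$$
\bar Q_T=\frac1{n_T}\,\mathbb E\sum_{t\le T}\mathbb 1\{k(t)=k\}\,Q_t\in\mathcal Q ,
$$

chosen arbitrarily if $n_T=0$. The set $\mathcal Q$ is weakly compact. We pass to a subsequence along which $n_T/\log T\to\lambda$ and $\bar Q_T\to Q\in\mathcal Q$.

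Fix $\eta\in(0,1)$. By (2), there is $m$ with $|m|\ge|\mu_1|$ such that $I(U;X)\le C_k+\eta$, where $U\sim Q$ and $X=(\mu_k-m)U+E$. The law of $X$ is regular; let $p_X$ be its density. Define a new noise law $P'$ by the density

$$
p'(y)=(1-\eta)p_X(y)+\frac{2\eta}{\pi}\big(1+|y-y_0|^2\big)^{-3}.
$$

Take $y_0=0$ for the first choice of $\mathcal P$, and $y_0=-(1-\eta)\mathbb E\{X\}/\eta$ for the second. Then $P'\in\mathcal P$.

Consider

$$
\Psi(v):=\mathbb D\{\mathrm{Law}(v+E)\|P'\}=-h(E)-\mathbb E\log p'(v+E).
$$

Since $|\log p'(y)|=O(\log(2+|y|))$, we have $\Psi(v)=O(\log(2+|v|))$. The function $\Psi$ is continuous, because translation of the density of $E$ is continuous in $L^1$ and the logarithmic moment controls the tails. As $p'\ge(1-\eta)p_X$,

$$
\int\Psi((\mu_k-m)u)\,Q(du)\le I(U;X)-\log(1-\eta).
$$

Keeping $P'$ fixed, move $m$ slightly so that $|m|>|\mu_1|$. By dominated convergence we can do so while increasing the integral by at most $\eta$.

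Replace $(\mu_k,P_k)$ by $(m,P')$, which makes arm $k$ the unique best arm. Write $\mathbb E'$ for expectation in this instance. By the chain rule, the divergence between the two laws of the history equals the left side below. The data-processing inequality of [21], applied to $N_k(T)/T$, gives

$$
n_T\int\Psi((\mu_k-m)u)\,\bar Q_T(du)\ge\Big(1-\frac{n_T}T\Big)\log\frac{T}{T-\mathbb E'\{N_k(T)\}}-\log2 .
$$

By uniform efficiency, the right side is at least $(1-o(1))\log T$. The integral converges to the integral under $Q$, since $\Psi$ is continuous with logarithmic growth and the second moments of $\bar Q_T$ are bounded. Therefore $\lambda\,(C_k+2\eta-\log(1-\eta))\ge1$. Let $\eta\downarrow0$. ∎

**Corollary 1** *In protocols I and II, no policy satisfies (1) for all responses and all regular i.i.d. noise of zero mean and finite variance. In protocol I, no policy even has logarithmic regret on this class.*

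*Proof:* Such a policy would be uniformly efficient. Apply Theorem 1 at Gaussian noise, with Lemma 1(a) and (c). ∎

We therefore run TS in protocol III. Fix an arm and omit its index. Let $(U_i,Y_i,E_i)$ be the input, output and noise of its $i$th play, and define

$$
V_n=\sum_{i\le n}|U_i|^2,\qquad \hat\mu_n=\frac1{V_n}\sum_{i\le n}\bar U_iY_i,\qquad S_n=\sum_{i\le n}|Y_i-\hat\mu_nU_i|^2 .
$$

The agent computes its posterior as if the noise were i.i.d. $\mathcal{CN}(0,\sigma^2)$, with the flat prior on $(\mu,\sigma^2)$ used in [1].

**Lemma 2** *For $n\ge3$ and $S_n>0$, a posterior draw $\tilde\mu$ is circularly symmetric about $\hat\mu_n$, and*

$$
\mathrm P\{|\tilde\mu-\hat\mu_n|\ge y\mid\text{data}\}=(1+V_ny^2/S_n)^{-(n-2)}. \tag{5}
$$

*Proof:* The likelihood is proportional to $\sigma^{-2n}\exp\{-(S_n+V_n|\mu-\hat\mu_n|^2)/\sigma^2\}$. Integrating over $\sigma^2$ leaves a multiple of $(S_n+V_n|\mu-\hat\mu_n|^2)^{-(n-1)}$. Polar coordinates give (5). ∎

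If $S_n=0$, we set $\tilde\mu=\hat\mu_n$.

**Algorithm 1** Thompson Sampling with Gaussian amplitudes

1. Play each arm three times, with independent $\mathcal{CN}(0,1)$ amplitudes.
2. In each later round, draw $\tilde\mu_k(t)$ independently from the posterior of each arm.
3. Play $k(t)\in\arg\max_k|\tilde\mu_k(t)|$ with a fresh $\mathcal{CN}(0,1)$ amplitude, and update that arm's posterior.

With all amplitudes replaced by 1, this is the algorithm of [1].

## 4 CONCENTRATION INEQUALITIES

In this section and the next, Algorithm 1 runs under Assumption 1. All concentration will come from the inputs.

For the analysis, continue after round $T$ by playing the arms cyclically, with Gaussian amplitudes and zero noise. Every arm then has an $i$th play. Let $\mathcal H_i$ be $\mathcal G_t$ stopped at the round of that play. Given $\mathcal H_i$, the variables $U_i\sim\mathcal{CN}(0,1)$ and $E_i$ are independent, and $E_i$ obeys the bounds of Assumption 1.

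Put

$$
W_n=\sum_{i\le n}|E_i|^2,\qquad Z_n=\sum_{i\le n}\bar U_iE_i,\qquad r_n=\frac{|Z_n|^2}{V_nW_n},
$$

with $r_n=0$ if $W_n=0$. Then

$$
\hat\mu_n-\mu=Z_n/V_n,\qquad V_n|\hat\mu_n-\mu|^2=r_nW_n,\qquad S_n=(1-r_n)W_n. \tag{6}
$$

For $n\ge2$ we have $r_n<1$ almost surely, since $r_n=1$ forces $U_2=U_1E_2/E_1$. For $0<\kappa<1$, Chernoff's bound gives

$$
\mathrm P\{V_n<\kappa n\}\le\mathrm e^{-n(\kappa-1-\log\kappa)}. \tag{7}
$$

We use the method of mixtures [22]. The next lemma says that changing the law of the inputs preserves the moment bounds on the noise.

**Lemma 3** *Let $M$ be a mixture of*

$$
M_n^{a,\beta}=\beta^n\exp\Big\{V_n-\beta\sum_{i\le n}|U_i-aE_i|^2\Big\}
$$

*over a fixed probability law of $(a,\beta)\in\mathbb C\times(0,\infty)$. Then $\mathbb E\{M\}=1$ and $\mathbb E\{MW_n\}\le n\sigma_k^2$. For arm 1 and $w\ge2n^{3/2}$,*

$$
\mathbb E\{M\,\mathbb 1\{W_n>w\}\}\le 2n\,\tau(\sqrt n)/w. \tag{8}
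$$

*Proof:* The $i$th factor of $M_n^{a,\beta}$ is the ratio of the densities of $\mathcal{CN}(aE_i,1/\beta)$ and $\mathcal{CN}(0,1)$ at $U_i$. It has mean one given $(\mathcal H_i,E_i)$. Hence, for $g\ge0$ and $i\le n$,

$$
\mathbb E\{M_n^{a,\beta}g(E_i)\}=\mathbb E\big\{M_{i-1}^{a,\beta}\,\mathbb E\{g(E_i)\mid\mathcal H_i\}\big\}.
$$

Take $g(y)=1$, $|y|^2$ and $(|y|^2-\sqrt n)_+$, and integrate over $(a,\beta)$. For (8), note that $W_n>w\ge2n^{3/2}$ implies $\sum_{i\le n}(|E_i|^2-\sqrt n)_+>w/2$. ∎

The constant $M=1$ is one such mixture. Taking $\beta=1$ and $a\sim\mathcal{CN}(0,1/\lambda)$ gives another:

$$
\bar M_n^\lambda=\frac{\lambda}{\lambda+W_n}\exp\frac{|Z_n|^2}{\lambda+W_n}. \tag{9}
$$

**Lemma 4** *For $n\ge3$ and $\epsilon>0$,*

$$
\mathbb E\big\{(1-r_n)^{-(n-2)}\,\mathbb 1\{W_n\ge\epsilon^2V_n\}\big\}\le700\,n^2\sigma_k^2/\epsilon^2 .
$$

*Proof:* Omit the index $n$ and work on the event $W\ge\epsilon^2V$. With $\rho=(1-r)V$ and $\hat a=\bar Z/W$,

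$$
\sum_i|U_i-aE_i|^2=\rho+W|a-\hat a|^2 .
$$

Both $|\hat a|^2$ and $\rho/W$ are at most $V/W\le\epsilon^{-2}$. The disc $W|a-\hat a|^2\le\rho$ therefore lies in the disc $|a|\le2/\epsilon$.

Let $M$ be the mixture in which $a$ is uniform on the larger disc and $\beta$ is independent with density $(1+\beta)^{-2}$. Restricting the integral to the smaller disc and to $n\le\beta\rho\le n+1$ gives

$$
M\ge\frac{\epsilon^2}{4\pi}\int_{n/\rho}^{(n+1)/\rho}\beta^n\mathrm e^{V-\beta\rho}\,\frac{\pi(1-\mathrm e^{-\beta\rho})}{\beta W}\,\frac{d\beta}{(1+\beta)^2}
\ge\frac{\epsilon^2\,n^{n-1}\,\mathrm e^{V-n-1}}{8W\rho^{n-2}(V+n+1)^2}.
$$

Use $(V+n+1)^2\le2V^2+2(n+1)^2$, and $V^q\mathrm e^{-V}\le q^q\mathrm e^{-q}$ for $q=n$ and $q=n-2$. These give $V^{n-2}(V+n+1)^2\mathrm e^{-V}\le30\,n^n\mathrm e^{-n}$. Consequently

$$
(1-r)^{-(n-2)}=(V/\rho)^{n-2}\le240\,\mathrm e\,nWM/\epsilon^2,
$$

and Lemma 3 finishes the proof. ∎

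For $\gamma\in(0,1)$, set

$$
\theta=\gamma|\mu_1|,\qquad \epsilon=(1-\gamma)|\mu_1|/2,\qquad \kappa=\gamma^{1/3}. \tag{10}
$$

Let $p_n$ be the posterior probability of $|\tilde\mu_1|\ge\theta$ after $n$ plays of arm 1.

**Lemma 5** *There is a constant $B$, depending only on $\gamma$, $|\mu_1|$ and $\sigma_1^2$, such that for all $n\ge3$,*

$$
\mathbb E\Big\{\frac{1-p_n}{p_n}\Big\}\le B\Big(\frac1{n^2}+\frac{\tau(\sqrt n)}n\Big).
$$

*Proof:* Omit the index $n$ and let $\Omega=(1-p)/p$. The positive constants $B$ and $c$ may change from line to line.

Suppose first that $|\hat\mu-\mu_1|\le\epsilon$. Then $|\hat\mu|\ge\theta+\epsilon$, so $p\ge1/2$ by symmetry. If $W=0$, then $\Omega=0$. Otherwise (5), $S\le W$ and $1+y\ge2^{\min(y,1)}$ give

$$
\Omega\le\min\big\{1,\ 2^{3-n}+2\mathrm e^{-cnV/W}\big\}. \tag{11}
$$

Suppose next that $|\hat\mu-\mu_1|>\epsilon$. By (6), $|Z|>\epsilon V$ and $W>\epsilon^2V$. Put $\phi=\arccos\sqrt\gamma$. Consider the draws for which $\tilde\mu-\hat\mu$ has length at least $\sqrt\gamma\,|\hat\mu-\mu_1|$ and makes an angle at most $\phi$ with $\hat\mu$ (with any fixed direction if $\hat\mu=0$). They satisfy

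$$
|\tilde\mu|\ge|\hat\mu|+\gamma|\hat\mu-\mu_1|\ge\theta .
$$

By (5) and (6),

$$
\Omega\le\frac\pi\phi\Big(1+\frac{\gamma r}{1-r}\Big)^{n-2}=\frac\pi\phi\Big(\frac{1-(1-\gamma)r}{1-r}\Big)^{n-2}. \tag{12}
$$

If also $r\le n^{-1/2}$, then $nr^2/(1-r)\le3$, and (12) yields

$$
\Omega\le B\mathrm e^{\gamma nr}. \tag{13}
$$

We split the expectation into three events.

(i) On $\{|\hat\mu-\mu_1|>\epsilon,\ r>n^{-1/2}\}$, the contribution is at most $Bn^2\mathrm e^{-c\sqrt n}$, by (12) and Lemma 4.

(ii) Outside (i), we have $\Omega\le B\mathrm e^{\sqrt n}$ by (11) and (13). By (7), the part where $V<\kappa n$ contributes at most $B\mathrm e^{\sqrt n-cn}$.

(iii) On the remaining event, $V\ge\kappa n$. Partition it into the shells $w<W\le2w$, where $w$ ranges over all integer powers of 2, and set $\lambda=(1/\kappa-1)w$. On such a shell $\lambda+W\le W/\kappa$, so

$$
\bar M^\lambda\ge\tfrac12(1-\kappa)\,\mathrm e^{\kappa|Z|^2/W}.
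$$

Where (13) applies, we have $\gamma nr\le\kappa^2|Z|^2/W$ and $|Z|^2/W\ge\epsilon^2\kappa^2n^2/(2w)$. Since $\kappa^2<\kappa$, this gives $\Omega\le B\bar M^\lambda\mathrm e^{-cn^2/w}$. Together with (11), we obtain on the whole shell

$$
\Omega\le2^{3-n}+B(1+\bar M^\lambda)\,\mathrm e^{-cn^2/w}.
$$

By Lemma 3, the contribution of (iii) is at most

$$
2^{3-n}+B\sum_{w<2n^{3/2}}\mathrm e^{-cn^2/w}+B\,\frac{\tau(\sqrt n)}n\sum_{w\ge2n^{3/2}}\frac{n^2}w\,\mathrm e^{-cn^2/w}.
$$

The first sum is at most $B\mathrm e^{-c\sqrt n/2}$. The second is bounded, because $\sum_{i\in\mathbb Z}2^iy\,\mathrm e^{-c2^iy}$ is bounded uniformly in $y>0$. Every term not involving $\tau$ is $O(n^{-2})$. ∎

## 5 ROBUSTNESS OF THOMPSON SAMPLING

We can now prove our main result on TS. Assumption 1 gives no useful concentration for $W_n$ on a suboptimal arm. We avoid the need for it by bounding the number of plays by a linear function of $W_n$.

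**Theorem 2** *Under Assumption 1, Algorithm 1 satisfies*

$$
\limsup_{T\to\infty}\frac{\mathbb E\{R(T)\}}{\log T}\le\sum_{k=2}^K\frac{\Delta_k}{\log(1+\Delta_k^2/\sigma_k^2)} .
$$

*More precisely, let $\gamma$ in (10) be such that $3\epsilon<\min_{k\ge2}\Delta_k$. Then, for $k\ge2$ and $T\ge3K$,*

$$
\mathbb E\{N_k(T)\}\le\frac{\log T}{\log\big(1+\kappa(\Delta_k-3\epsilon)^2/\sigma_k^2\big)}+B\Big(1+\sum_{n=3}^T\frac{\tau(\sqrt n)}n\Big), \tag{14}
$$

*where $B$ depends only on $\gamma$, $(\mu_k)_k$ and $(\sigma_k^2)_k$.*

*Proof:* For $t>3K$, let $\mathcal A(t)=\{\max_k|\tilde\mu_k(t)|\ge\theta\}$. We first use an argument of Agrawal and Goyal [23]. Condition on the history before round $t$, write $p=p_{N_1(t-1)}$, and let $q$ be the probability that $\max_{k\ge2}|\tilde\mu_k(t)|<\theta$. Then $\mathcal A(t)^c$ has probability $(1-p)q$, while arm 1 is played with probability at least $pq$. Arm 1 is played at most once at each value of its count, so

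$$
\sum_{t=3K+1}^T\mathrm P\{\mathcal A(t)^c\}\le\mathbb E\sum_{t=3K+1}^T\frac{1-p_{N_1(t-1)}}{p_{N_1(t-1)}}\,\mathbb 1\{k(t)=1\}\le\sum_{n=3}^T\mathbb E\Big\{\frac{1-p_n}{p_n}\Big\}. \tag{15}
$$

Now fix $k\ge2$, and let all statistics refer to arm $k$. The function

$$
f(w)=\log\big(1+\kappa(\Delta_k-3\epsilon)^2/w\big)
$$

is positive, decreasing and convex. Let $a-bw$ be its tangent at $\sigma_k^2$. Then $a,b>0$, $f(w)\ge a-bw$ and $f(\sigma_k^2)=a-b\sigma_k^2$. Call a count $n\ge0$ *settled* if

$$
an-bW_n>\log T+2a .
$$

A settled count has $n\ge3$ and $W_n<an/b$. Define

$$
\mathcal B_n=\{V_n<\kappa n\}\cup\{|Z_n|>\epsilon\kappa n,\ W_n\le an/b\}.
$$

By (7), and by Markov's inequality for (9) with $\lambda=an/b$, we have $\mathrm P\{\mathcal B_n\}\le3\mathrm e^{-cn}$ for some $c>0$.

Suppose that $n$ is settled and $\mathcal B_n$ fails. Then $|\hat\mu_n-\mu_k|\le\epsilon$, so $\theta-|\hat\mu_n|\ge\Delta_k-3\epsilon$. The posterior probability of $|\tilde\mu_k|\ge\theta$ is zero if $W_n=0$. Otherwise, by (5), it is at most

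$$
\mathrm e^{-(n-2)f(W_n/n)}\le\mathrm e^{2a-(an-bW_n)}<1/T .
$$

Let $N'$ count the plays of arm $k$, up to round $T$, made while its current count $n$ is settled. In each such round, either $\mathcal A(t)$ fails, or $\mathcal B_n$ holds, or a draw of conditional probability below $1/T$ occurs. Hence

$$
\mathbb E\{N'\}\le\sum_{t=3K+1}^T\mathrm P\{\mathcal A(t)^c\}+\sum_{n\ge3}\mathrm P\{\mathcal B_n\}+1. \tag{16}
$$

Write $N=N_k(T)$, and let $n^\ast$ be the largest unsettled count below $N$. It exists because $0$ is unsettled. Then $N\le n^\ast+1+N'$. Since $W_n$ is nondecreasing, $an^\ast\le\log T+2a+bW_N$. Thus, on every sample path,

$$
aN-bW_N\le\log T+a(3+N').
$$

Assumption 1 gives

$$
\mathbb E\{W_N\}=\sum_{t\le T}\mathbb E\{\mathbb 1\{k(t)=k\}|E^t|^2\}\le\sigma_k^2\,\mathbb E\{N\}.
$$

Therefore $f(\sigma_k^2)\,\mathbb E\{N\}\le\log T+a(3+\mathbb E\{N'\})$. Combining this with (15), (16) and Lemma 5 proves (14).

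The sum in (14) is $o(\log T)$ because $\tau(y)\to0$. Divide by $\log T$, let $T\to\infty$, and then let $\gamma\uparrow1$. ∎

**Remark 2** *The bound (14) is uniform over all noise processes with the same $(\sigma_k^2)_k$ and $\tau$. By Theorem 1 and Lemma 1(b), no uniformly efficient policy in protocol III beats $\Lambda$ at Gaussian noise. TS therefore has the best possible worst-case constant for given noise powers.*

## 6 ATTAINING THE CAPACITY BOUND

For non-Gaussian noise, Theorem 1 leaves room below $\Lambda$. We now close this gap. Throughout this section the noise is i.i.d. with arbitrary marginals, and the protocol is any of II–V.

A *probe* of arm $k$ applies an amplitude $U$ at frequency $k$ and records the output $Y$ at that frequency. In IV and V, the remaining power $1-|U|^2$ goes to one other arm. In IV we have $|U|\in\{0,1\}$, so the input is still a unit-norm sinusoid.

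We first need an estimator that uses no moments. Make $n$ pairs of probes with amplitudes $+1$ and $-1$, and form the half-difference of the outputs in each pair. Let $\check\mu_k(n)$ be the coordinatewise median of these $n$ numbers.

**Lemma 6** *There is $c>0$, depending on $P_k$, such that $\mathrm P\{|\check\mu_k(n)-\mu_k|>x\}\le4\mathrm e^{-cnx^2}$ for all $0<x\le1$.*

*Proof:* Each half-difference equals $\mu_k+(E-E')/2$, with $E,E'$ independent of law $P_k$. The variable $\xi=\mathrm{Re}(E-E')/2$ is symmetric. For $0<y\le1$, cover an interval carrying at least half the mass of $\mathrm{Re}\,E$ by $O(1/y)$ disjoint intervals of length $y$. By Cauchy–Schwarz, $\mathrm{Re}\,E$ and $\mathrm{Re}\,E'$ lie in the same one with probability at least $c'y$. Hence $\mathrm P\{\xi>y\}=\mathrm P\{\xi<-y\}\le(1-c'y)/2$. The same holds for imaginary parts. Apply Hoeffding's inequality with $y=x/2$. ∎

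Our tests adapt Goppa's maximum mutual information decoder; see [16]. Fix a countable, weakly dense set $\mathcal Q_0\subset\mathcal Q$ of finitely supported laws. Let $[y]_J$ be obtained by rounding both coordinates of $y$ down to multiples of $1/J$ and clipping them to $[-J,J]$.

A *design* is a triple $(Q,J,\theta)$ with $Q\in\mathcal Q_0$, $J$ a positive integer and $\theta$ a positive rational. Enumerate the designs as $(Q_s,J_s,\theta_s)$, $s=1,2,\dots$. For probes of arm $k$ with $U\sim Q_s$, the pair $(U,[U-zY]_{J_s})$ lies in a fixed alphabet of finite size $A_s$. Put

$$
I_{k,s}=\inf_{|z|\le1/\theta_s}I\big(U;[U-zY]_{J_s}\big).
$$

Let $\hat I_{k,s}(n)$ be the same quantity under the empirical law of $n$ independent probes. It takes finitely many values, on semialgebraic sets, and so is measurable.

**Lemma 7** *(a) If $\theta_s\le|\mu_k|$, then $\mathrm P\{n\hat I_{k,s}(n)\ge y\}\le(n+1)^{A_s}\mathrm e^{-y}$.*

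*(b) For each $s$ and $x>0$ there is $B=B(s,x)$, independent of $(\mu_k,P_k)$, such that for all $n_0\ge1$,*

$$
\mathrm P\{|\hat I_{k,s}(n)-I_{k,s}|>x\text{ for some }n\ge n_0\}\le B\mathrm e^{-n_0/B}.
$$

*(c) For $k\ge2$ and $0<C'<C_k$, some design has $\theta_s<|\mu_1|$ and $I_{k,s}>C'\nu(Q_s)$.*

*Proof:* (a) At $z=1/\mu_k$, the variable $U-zY=-E/\mu_k$ is independent of $U$. There are at most $(n+1)^{A_s}$ empirical laws $\hat P$, and under a true law $P$ each has probability at most $\mathrm e^{-n\mathbb D\{\hat P\|P\}}$ [16]. When $P$ is a product law, this divergence is at least the mutual information of $\hat P$.

(b) For each of the finitely many inputs $u$, a cell $\{y:[u-zy]_{J_s}=g\}$ is empty or an intersection of at most four half-planes. As $z$ varies, the cells form a class of finite VC dimension $d$. By the Vapnik–Chervonenkis inequality [24], the probability that some empirical cell probability is wrong by more than $v$ is at most $8(n+1)^d\mathrm e^{-nv^2/32}$. Mutual information is uniformly continuous on the laws of a fixed finite alphabet. Choose $v$ accordingly and sum over $n\ge n_0$.

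(c) Choose $Q$ with $\min_{|z|\le1/|\mu_1|}i_k(Q,z)>C'\nu(Q)$. Take $Q^{(J)}\in\mathcal Q_0$ converging to $Q$, and rationals $\theta^{(J)}<|\mu_1|$ converging to $|\mu_1|$. Then $\nu(Q^{(J)})\to\nu(Q)$.

Suppose that every design $(Q^{(J)},J,\theta^{(J)})$ fails. Then there are $|z_J|\le1/\theta^{(J)}$ such that $I(U;[U-z_JY]_J)\le C'\nu(Q^{(J)})+1/J$ under $Q^{(J)}$. Along a subsequence, $z_J\to z$ with $|z|\le1/|\mu_1|$. Since $[y_J]_J\to y$ whenever $y_J\to y$, the joint laws converge weakly to that of $(U,U-zY)$ under $Q$. Lower semicontinuity gives $i_k(Q,z)\le C'\nu(Q)$, a contradiction. ∎

Let $L=\log T$, $n_0=\lceil\sqrt L\rceil$ and $n_1=\lceil L^2\rceil$. Let $\ell$ be the largest positive integer at most $L^{1/8}$ such that every $s\le\ell$ satisfies

$$
A_s\le L^{1/4},\qquad \nu(Q_s)\ge L^{-1/4},\qquad B\mathrm e^{-n_0/B}\le L^{-3}\ \text{ for }B=B(s,\nu(Q_s)/\ell).
$$

Every fixed integer qualifies for large $T$. Thus $\ell\to\infty$, and $\ell$ does not depend on the instance. If no integer qualifies, the agent plays arbitrarily. The policy below follows the estimate, test and commit pattern of [25, 26]. Each stage uses fresh probes.

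**Algorithm 2** Gain estimation by information tests

1. *Learn.* Compute $\check\mu_k(n_0)$ and $\hat I_{k,s}(n_0)$ for all $k$ and $s\le\ell$. Let $\hat k$ maximize $|\check\mu_k(n_0)|$. For each $k\ne\hat k$, let $s_k$ maximize $\hat I_{k,s}(n_0)/\nu(Q_s)$ among the $s\le\ell$ with $\theta_s\le|\check\mu_{\hat k}(n_0)|-2/\ell$. If there is no such $s$, go to stage 4.
2. *Test.* Probe each $k\ne\hat k$ with design $s_k$ until $n\hat I_{k,s_k}(n)\ge L+\sqrt L$. In IV and V, give the remaining power to $\hat k$. If some arm has not reached the threshold after $n_1$ probes, go to stage 4.
3. *Confirm.* If $|\check\mu_{\hat k}(n_1)|\ge\max_{k\ne\hat k}\theta_{s_k}$, play $\hat k$ until round $T$. Otherwise go to stage 4.
4. *Recover.* Compute $\check\mu_k(n_1)$ for all $k$, and play an arm maximizing its modulus until round $T$.

**Theorem 3** *In protocols II–V, for all i.i.d. noise, Algorithm 2 satisfies*

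$$
\limsup_{T\to\infty}\frac{\mathbb E\{R(T)\}}{\log T}\le\sum_{k=2}^K\frac{\Delta_k}{C_k}<\infty .
$$

*In II and III, for regular noise, the ratio converges to this constant, and no uniformly efficient policy does better.*

*Proof:* Take $T$ large. Generate the probes in advance, as independent infinite sequences, one for each use of an arm and a design or estimator in each stage. Each round has regret at most $\max_k\Delta_k$.

*Wrong commitments.* By Lemma 6, stage 4 selects a wrong arm with probability $O(\mathrm e^{-cL^2})$. Suppose that stage 3 commits to $\hat k\ne1$. Then either $|\check\mu_{\hat k}(n_1)|\ge|\mu_1|$, which has probability $O(\mathrm e^{-cL^2})$, or $\theta_{s_1}<|\mu_1|$ and arm 1 reached the threshold in stage 2. Given stage 1, Lemma 7(a) bounds the probability of the latter by

$$
n_1(n_1+1)^{L^{1/4}}\mathrm e^{-L-\sqrt L}\le1/T .
$$

The expected regret after commitment is therefore $O(1)$.

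*Inaccurate estimates.* Let $\mathcal E$ be the event on which:

- all median estimates of stages 1 and 3 have error at most $1/\ell$;
- in the sequences of stages 1 and 2, $|\hat I_{k,s}(n)-I_{k,s}|\le\nu(Q_s)/\ell$ for all $k$, $s\le\ell$ and $n\ge n_0$.

By Lemmas 6 and 7(b),

$$
\mathrm P\{\mathcal E^c\}\le8K\mathrm e^{-cL^{1/4}}+2K\ell L^{-3}=o(L^{-2}).
$$

Commitment always occurs within $O(L^2)$ rounds. The rounds before it thus contribute $o(1)$ on $\mathcal E^c$.

*Accurate estimates.* Fix $0<C_k'<C_k$ for each $k\ge2$, together with a design from Lemma 7(c). On $\mathcal E$, for large $T$, we have $\hat k=1$ and these fixed designs are eligible in stage 1. Hence $I_{k,s_k}/\nu(Q_{s_k})\ge C_k'-2/\ell$. In stage 2 it follows that

$$
\hat I_{k,s_k}(n)\ge\nu(Q_{s_k})(C_k'-3/\ell)\qquad\text{for all }n\ge n_0 .
$$

The test of arm $k$ therefore stops within

$$
\bar n_k=n_0+\Big\lceil\frac{L+\sqrt L}{\nu(Q_{s_k})(C_k'-3/\ell)}\Big\rceil\le n_1
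$$

probes. Stage 3 then commits to arm 1, because

$$
|\check\mu_1(n_1)|\ge|\mu_1|-1/\ell\ge|\check\mu_1(n_0)|-2/\ell\ge\theta_{s_k}.
$$

On $\mathcal E$, stage 1 costs $O(\ell n_0)=o(L)$ and stage 3 costs nothing. A stage-2 probe of arm $k$ costs $\Delta_k$ in II and III, and $\Delta_k|U|^2$ in IV and V. We bound the total by the cost of the first $\bar n_k$ entries of the corresponding sequence. Both $s_k$ and $\bar n_k$ are determined by stage 1, so this bound has expectation at most

$$
\Delta_k\Big(n_0+1+\frac{L+\sqrt L}{C_k'-3/\ell}\Big)=(1+o(1))\frac{\Delta_kL}{C_k'} .
$$

Sum over $k$ and let $C_k'\uparrow C_k$. The resulting constant is finite by Lemma 1(a). In particular the policy is uniformly efficient, and Theorem 1 gives the last assertion. ∎

Combining Theorem 3 with Lemma 1 gives the comparison with [1] and [3].

**Corollary 2** *Let the noise be i.i.d. with $\sigma_k^2=\mathbb E|E_k^t|^2\in(0,\infty)$. The regret constant of Algorithm 2 satisfies the following.*

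- *In III it is at most $\sum_{k\ge2}\Delta_k/\log(1+\mathrm e^{d_k}x_k)$. This is strictly less than $\Lambda$ unless $P_k=\mathcal{CN}(0,\sigma_k^2)$ for every $k\ge2$.*
- *In IV it is at most $\sum_{k\ge2}\Delta_k/\psi(x_k)$, which is always strictly less than $\Lambda$. For circular Gaussian noise it is at most $\sum_{k\ge2}\sigma_k^2/\Delta_k$.*
- *In V it is at most $\sum_{k\ge2}\sigma_k^2/\Delta_k$, the constant obtained in [3] for Gaussian noise.*

**Remark 3** *The second item does not contradict the lower bound of [1], which counts only the output at the excited frequency. In protocol IV, each play of the best arm also reveals a noise sample at every other frequency.*

### 6.1 An example with impulsive noise

Let $K=2$ and $\Delta_2=1$, and let the noise on both arms have law $0.99\,\mathcal{CN}(0,1)+0.01\,\mathcal{CN}(0,10^4)$. Then $\sigma_2^2=100.99$. With the fixed input of [1], every policy that is uniformly efficient on $\mathcal P$ has superlogarithmic regret here, by Theorem 1. With Gaussian amplitudes, TS has a regret constant of at most $\Lambda<101.5$.

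Conditioning on the mixture component, whose entropy is below $0.0561$, gives

$$
h(E)\le\log(\pi\mathrm e)+0.01\log10^4+0.0561 .
$$

Hence $\sigma_2^2\mathrm e^{-d_2}\le1.16$. The optimal constant in protocol III is therefore at most $1/\log(1+1/1.16)<1.61$.

## 7 CONCLUSIONS

The regret bound of Müller and Rojas does not require Gaussian noise. Thompson Sampling keeps it under Assumption 1 once the input amplitude is Gaussian, and with single-frequency feedback some variation of the amplitude is necessary. For regular i.i.d. noise, the optimal number of plays of a suboptimal frequency is $\log T$ divided by a channel capacity. The constant of [1] is the worst case of this formula for given noise powers.

Algorithm 2 needs the horizon and is meant to establish attainability; we make no claim about its practical performance. Finding a practical anytime policy with the same constant, and matching lower bounds in protocols IV and V, are left open.
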